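\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{The Exact Tradeoff between Downlink Traffic, Uplink Traffic and Gradient Error in Federated Learning without Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated Learning (FL) moves high dimensional vectors in both directions between a parameter server and its clients. Downlink compression usually relies on keeping clients synchronized, which is impractical when there are very many of them. Without synchronization the model itself must be compressed, and an unbiased model does not give an unbiased gradient. In this work, we determine the exact cost of this difficulty. Let the model be Gaussian in dimension $d$ with mean squared norm $r^2$, and let client gradients be $L$-Lipschitz in mean square with second moment at most $G^2$. Each of $T$ clients downloads $Rd$ nats and uploads $B$ bits on average, where $d^{j+1}\ll B\ll d^{j+2}$. We prove that, as $d,T\to\infty$, the minimax squared error of the estimated gradient, multiplied by $T$, converges to
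\[
\min_{\alpha:\,H_j(\alpha)\ge 2R}\ \frac{H_j(\alpha)}{2R}\Big(G^2+\frac{L^2r^2}{\alpha}\Big),
\qquad H_j(\alpha)=\sum_{p>j}\Big(\frac1p-\frac1{p+\alpha}\Big).
\]
An exactly unbiased code attains this limit, and no biased or adaptive protocol does better. For arbitrary models, a simple nested code matches the case $j=0$ with at most $1.76$ extra bits per parameter. Finally, for strongly convex training, we show that an average download of $\Theta(d\log(1+L^2r^2/G^2))$ bits per client is necessary and sufficient to keep the uncompressed convergence rate.
\end{abstract}

\section{Introduction}
Federated Learning (FL) trains a model on data that never leave the clients \cite{mcmahan}. In each round, the parameter server (PS) sends the model to a few sampled clients and collects their updates. Both messages have the dimension $d$ of the model, so both need to be compressed.

Cui, Su, Zhou and Pan \cite{cui} asked how far the traffic in both directions can be cut without losing the convergence rate. Their algorithm, MUCSC, rounds each update without bias to a few cluster centroids. On the downlink it sends increments of the model. Therefore all $N$ clients must receive every increment although only $K$ of them train, and the authors argue that this synchronization is necessary. It is also expensive. With their parameters ($N=100$, $K=10$, $16$ centroids), the downloads add up to $40$ bits per parameter for each participating client, and this figure grows linearly with $N$. In cross-device FL, a client may appear only once \cite{docofl}.

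A client that is not synchronized has to download the model itself. Since the gradient is a nonlinear function of the model, unbiased rounding of the model produces a biased gradient, and averaging over clients does not remove the bias. One can respond by sending a more precise model, by using more clients, or by letting clients upload more about their losses. What is the best accuracy that any combination of these can reach?

We answer this question exactly for gradient estimation at a Gaussian model. With an uplink between $d$ and $d^2$ bits, and when $Lr\le G$, the answer is particularly simple. Raising the error per client from $G^2$ to only $G^2+L^2r^2/\alpha$ costs exactly
\[
\frac12\Big(1+\frac12+\dots+\frac1\alpha\Big)
\]
nats of download per parameter, with the usual interpolation for non-integer $\alpha$. The optimal PS draws the precision of each download at random from a Beta distribution. Our contributions are the following.
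\begin{itemize}
\item We design Harmonic Downlink Coding (HDC), which gives exactly unbiased gradients from a compressed model.
\item We prove that HDC is asymptotically optimal among all protocols, including the constant. The result covers every downlink rate and every polynomial uplink budget strictly between two consecutive positive powers of $d$. Each additional factor $d$ of uplink removes exactly one term from the series that gives the downlink cost.
\item For arbitrary models, we give Nested Centroid Coding (NCC), which is efficient and loses at most $1.76$ bits per parameter when the uplink is below $d^2$.
\item We determine, up to a constant factor, the download needed for training at the uncompressed rate. It depends neither on $N$ nor on the target accuracy, so synchronization is not needed.
\end{itemize}

Sec.~\ref{sec:rel} reviews earlier work and Sec.~\ref{sec:pre} defines the protocols. The two codes are described in Sec.~\ref{sec:alg} and analyzed in Sec.~\ref{sec:ana}. Sec.~\ref{sec:num} gives numerical values and Sec.~\ref{sec:con} concludes. All proofs are in the appendices.

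\section{Related Work}\label{sec:rel}
\subsection{Compression in FL}
Unbiased uplink compression is well developed \cite{qsgd,suresh}, and the centroids sought by MUCSC can now be computed optimally and quickly \cite{quiver}. Methods that compress both directions usually rely on clients that keep a state between rounds \cite{cui,mcm,ef21p,bicolor}.

Less is known without such a state. Gradient descent on compressed iterates is only guaranteed to reach a neighborhood of the optimum \cite{gdci}. The closest work to ours is DoCoFL \cite{docofl}, in which a client downloads an older model ahead of time and later a compressed correction. Its authors identify the nonlinearity of the gradient as the main obstacle, and their main convergence theorem assumes that the older model is not compressed. Sending different resolutions to different clients was proposed for wireless broadcast in \cite{ryden}.

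\subsection{Communication Limits and Techniques}
The lower bounds in \cite{suresh,barnes,acharya} restrict the uplink and leave the downlink free. Tyurin \cite{tyurin} proves a downlink lower bound for zero-respecting methods with random sparsification. Functional quantization \cite{misra} designs an encoder for a known function, whereas our PS does not know the clients' losses. We are not aware of a previous exact characterization of the tradeoff studied here.

Several of our tools are borrowed. HDC uses the channel simulation of Li and El Gamal \cite{li}. NCC applies the debiasing estimator of Rhee and Glynn \cite{rhee} to the download; a related multilevel idea was used for the uplink in \cite{zukerman}. Our lower bound combines the van Trees inequality \cite{gill} with a bound on the Fisher information of a short message, as in \cite{barnes}. The hard losses are spherical spin glass functions \cite{cs}, with a least favorable spectrum in the spirit of Pinsker \cite{pinsker}. Lemma~\ref{lem:cluster} uses entropy-constrained clustering \cite{chou} to obtain a low-entropy decomposition of a measure, of the type studied in \cite{eldan}.

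\section{Preliminary}\label{sec:pre}
A \emph{population} is a probability distribution over continuously differentiable losses $F_i:\R^d\to\R$, and the global loss is $F=\E F_i$. Sampling $N$ weighted clients with replacement, as in \cite{cui}, is a special case. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor.

A \emph{protocol} has $T$ sessions and public randomness $S$, which is independent of all inputs and may include any private coins. In session $t$:
\begin{enumerate}
\item A client with loss $F_t$ is drawn independently from the population.
\item The PS sends a binary string $Y_t$, which is any function of its input, $S$ and the earlier replies.
\item The client replies with a binary string $U_t$, which is any function of $(F_t,Y_t,S)$.
\end{enumerate}
The possible values of $Y_t$ are prefix-free given $S$, and those of $U_t$ are prefix-free given $(S,Y_t)$. At the end, the PS outputs any function of its input, $S$ and the replies. This covers rounds of $K$ clients, local iterations, biased compression and error feedback at the PS. We speak of an \emph{$(R,B)$-protocol} if, on every admissible instance,
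\begin{equation}\label{eq:budget}
\frac1T\sum_{t=1}^T\E|Y_t|\le\frac{Rd}{\ln2},\qquad \frac1T\sum_{t=1}^T\E|U_t|\le B,
\end{equation}
where $|\cdot|$ is the length in bits. Table~\ref{tab:not} collects the notation. In it, $j\ge0$ is an integer, $\alpha>0$ and $q\in[0,1)$.

\begin{table}[h]
\centering
\caption{Notation List}\label{tab:not}
\begin{tabular}{|c|l|}
\hline
Notation & Meaning\\ \hline
$R$, $B$ & download in nats per parameter, upload in bits\\
$r$, $G$, $L$ & size of the model, size of the gradients, smoothness\\
$\lambda$ & $L^2r^2/G^2$\\
$H_j(\alpha)$ & $\sum_{p>j}\alpha/(p(p+\alpha))$\\
$b_p(q)$ & $\Pr[\mathrm{Binomial}(p,1-q)\le j]$\\
$\ell(q)$ & $\ln(1/(1-q))$\\ \hline
\end{tabular}
\end{table}

\section{Algorithm Design}\label{sec:alg}
We describe one session, in which the PS holds a model $w$ and obtains an estimate $\widehat g$ of $\nabla F_i(w)$. HDC is designed for $w\sim\mathcal N(0,r^2I/d)$. Its parameters are $j$, $\alpha$, $\theta\in(0,1]$ and $\eta>0$. Put
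\[
x=\sqrt d\,w/r,\qquad g(x)=\nabla F_i(rx/\sqrt d).
\]

\subsection{Downlink Compression}
A public coin makes the session active with probability $\theta$. In an inactive session nothing is sent and $\widehat g=0$.

In an active session, the precision is drawn publicly. Let $\beta_1$ have density $\alpha u^{\alpha-1}$ on $(0,1)$. Independently, let $\beta_2$ be the minimum of $j$ uniform variables on $(0,1)$, with $\beta_2=1$ if $j=0$. Define $q$ by
\begin{equation}\label{eq:q}
1-q=\min\{1,(1-\beta_1)/\beta_2\}.
\end{equation}
Using channel simulation, the PS conveys a vector $y$ such that, given $q$, the pair $(x,y)$ has the law of $(x,\sqrt q\,x+\sqrt{1-q}\,\xi)$ with an independent $\xi\sim\mathcal N(0,I)$. Then
\[
x=\sqrt q\,y+\sqrt{1-q}\,z,
\]
where $y$ and $z$ are independent standard Gaussian vectors. The client knows $y$, and the PS knows both.

\subsection{Uplink Compression}
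Let $h_n$, $n\in\mathbb N^d$, be the orthonormal Hermite polynomials, and let $g_p$ be the part of the Hermite expansion of $g$ with total degree $p$. Let $Q_q$ be the orthogonal projection of $L^2(y,z)$ onto the functions that are polynomials of degree at most $j$ in $z$. The client forms
\begin{equation}\label{eq:hdc}
\widetilde g=\sum_{p\le j}g_p+\sum_{p>j}\Big(1+\frac p\alpha\Big)Q_qg_p=\sum_{|n|\le j}C_n\,h_n(z).
\end{equation}
The coefficients $C_n\in\R^d$ depend only on $(F_i,q,y)$, and together they have $d_j=d\binom{d+j}{j}$ entries. For $j=0$ there is a single vector.

The client rounds the entries independently and without bias to neighboring multiples of $\eta G/\sqrt{d_j}$. It sends each resulting integer $k$ with at most $2+2\log_2(1+|k|)$ bits, using a sign bit and the Elias gamma code. The PS evaluates the rounded polynomial at $z$ and divides by $\theta$ to obtain $\widehat g$.

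\subsection{Nested Centroid Coding}
NCC handles any $w$ with $\|w\|\le r$. Its parameters are $\alpha>0$ and $\delta\in(0,1]$. Partition $\R^d$ into cubes of side $\Delta=r\sqrt{6/(\alpha d)}$, shifted by a public vector uniform on $[0,\Delta)^d$. Obtain level $k$ by halving all sides $k$ times. Let $y_k$ be the centroid of the level-$k$ cube containing $w$, and let $y_{-1}=0$.

A public depth $J\ge-1$ is drawn independently, with $\Pr[J\ge k]=\delta_k:=\delta2^{-k}$ for $k\ge0$. If $J\ge0$, the PS sends the level-$0$ cube, using a Shannon code for the masses of the cubes under $\mathcal N(0,(r^2/d+\Delta^2/6)I)$. It then sends $d$ bits for each of the levels $1,\dots,J$. The client computes
\begin{equation}\label{eq:ncc}
\widetilde g=\nabla F_i(0)+\sum_{k=0}^{J}\frac{\nabla F_i(y_k)-\nabla F_i(y_{k-1})}{\delta_k}
\end{equation}
and uploads it with the rounding above for $j=0$.

\section{Error and Convergence Rate Analysis}\label{sec:ana}
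\subsection{Assumptions}
We use mean-square versions of the smoothness and gradient bounds in \cite{cui}. The constants $G,L,r$ are positive.

\begin{assumption}\label{as:L}
For all $w,v\in\R^d$, $\E\|\nabla F_i(w)-\nabla F_i(v)\|^2\le L^2\|w-v\|^2$.
\end{assumption}
\begin{assumption}[Gaussian model]\label{as:G}
The model $w\sim\mathcal N(0,r^2I/d)$ is independent of the clients, and $\E\|\nabla F_i(w)\|^2\le G^2$, where the expectation is over both.
\end{assumption}
\begin{assumption}[Arbitrary model]\label{as:ball}
For every $w$ with $\|w\|\le r$, $\E\|\nabla F_i(w)\|^2\le G^2$.
\end{assumption}

In \emph{gradient estimation}, the PS has input $w$ and outputs $\widehat\psi$. We define
\[
\cE(R)=\inf_{(R,B)\text{-protocols}}\ \sup\ T\,\E\|\widehat\psi-\nabla F(w)\|^2,
\]
where the supremum is over populations satisfying Assumptions~\ref{as:L} and~\ref{as:G}. We define $\cE_{\max}(R)$ likewise, with the supremum over populations satisfying Assumptions~\ref{as:L} and~\ref{as:ball} and over $\|w\|\le r$. Both quantities also depend on $d,T,B$.

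\subsection{Analysis of the Gaussian Model}
\begin{theorem}\label{th:hdc}
Under Assumptions~\ref{as:L} and~\ref{as:G}, HDC satisfies $\E[\widehat g\mid w,F_i]=\nabla F_i(w)$ almost surely, and
\[
\E\|\widehat g\|^2\le\frac1\theta\Big(G^2+\frac{L^2r^2}{\alpha}+\frac{\eta^2G^2}{4}\Big).
\]
Its expected download is at most $\theta(I_0+\log_2(I_0+1)+5)$ bits, where $I_0=dH_j(\alpha)/(2\ln2)$. Its expected upload is at most $2d_j\big(1+\log_2(1+\sqrt{1+\lambda/\alpha}/\eta)\big)$ bits.
\end{theorem}
The proof is in Appendix~\ref{app:hdc}. Our main result is that this guarantee cannot be improved.

\begin{theorem}\label{th:main}
Fix $G,L,r,R>0$ and an integer $j\ge0$. Let $d,T\to\infty$, at any relative speed, with $B/d^{j+1}\to\infty$ and $B/d^{j+2}\to0$. Then
\begin{equation}\label{eq:main}
\cE(R)\ \longrightarrow\ V_j(R):=\min_{\alpha:\,H_j(\alpha)\ge2R}\frac{H_j(\alpha)}{2R}\Big(G^2+\frac{L^2r^2}{\alpha}\Big).
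\end{equation}
The lower bound needs only $B=o(d^{j+2})$, and it also holds for $\cE_{\max}(R)$.
\end{theorem}
The proof is in Appendix~\ref{app:main}.

\noindent{\bf Remark:} The formula comes from the identity $\ell(q)=\sum_{p>j}b_p(q)/p$. A download of precision $q$ costs $\ell(q)/2$ nats per parameter, and it lets the client report a fraction $b_p(q)$ of the degree-$p$ part of its gradient. If that fraction is $m_p$ on average, removing the bias multiplies the variance of this part by $1/m_p$. Smoothness limits the energy of degree $p$ in proportion to $1/p$, so $1/m_p$ may grow linearly in $p$. The choice $1/m_p=1+p/\alpha$ costs $H_j(\alpha)/2$. The work in the lower bound is to show that every protocol obeys the same accounting.

\subsection{Tradeoff between Accuracy and Traffic}
Let $\Psi(\alpha)=H_j(\alpha)(G^2+L^2r^2/\alpha)$. Termwise differentiation gives
\begin{equation}\label{eq:psi}
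\Psi'(\alpha)=\sum_{p>j}\frac{G^2p-L^2r^2}{p(p+\alpha)^2}.
\end{equation}
This is positive for large $\alpha$, and for all $\alpha$ if $\lambda\le j+1$. Hence, if $R$ is large or $\lambda\le j+1$,
\[
V_j(R)=G^2+L^2r^2/\alpha\qquad\text{where}\qquad R=H_j(\alpha)/2.
\]
We note three consequences.
\begin{itemize}
\item \emph{Price of nonlinearity.} For affine gradients, it is enough to convey $w$ plus Gaussian noise of total variance $r^2/\alpha$, at $\frac12\ln(1+\alpha)$ nats per parameter. General losses need $\frac12H_0(\alpha)$ when $j=0$. As $\alpha\to\infty$, the difference tends to half of Euler's constant, about $0.42$ bits.
\item \emph{Uplink is a poor substitute for downlink.} Moving from regime $j-1$ to regime $j$ multiplies the uplink by $d$ and, at fixed $\alpha$, saves less than $1/(2j)$ nats per parameter.
\item \emph{Total download.} Squared error $\varepsilon$ takes asymptotically $dRV_j(R)/\varepsilon$ nats in total. For $j=0$ and $\lambda\le1$, the infimum over $R$ is $\frac{\pi^2}{12}dL^2r^2/\varepsilon$.
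\end{itemize}

\subsection{Analysis of Arbitrary Models}
\begin{theorem}\label{th:ncc}
Under Assumptions~\ref{as:L} and~\ref{as:ball}, for every $\|w\|\le r$, the estimate \eqref{eq:ncc} satisfies $\E[\widetilde g\mid F_i]=\nabla F_i(w)$ and
\[
\E\|\widetilde g\|^2\le G^2+L^2r^2\Big(\frac1\delta-1+\frac1{\alpha\delta}\Big).
\]
The expected download is at most $\delta\big(\frac d2\log_2(1+\alpha)+1.76d+1\big)$ bits. In the limit of Theorem~\ref{th:main} with $j=0$,
\[
\limsup\cE_{\max}(R+1.76\ln2)\le V_0(R)\le\liminf\cE_{\max}(R).
\]
\end{theorem}
The proof is in Appendix~\ref{app:ncc}.

\subsection{Convergence Rate of Training}
In \emph{training}, the PS has no input and outputs a model $\widehat w$ with $\|\widehat w\|\le r$. A population is admissible if it satisfies Assumptions~\ref{as:L} and~\ref{as:ball} and $F$ is $\mu$-strongly convex. Let $F^*=\min_{\|w\|\le r}F(w)$. Without compression, the optimal order of $\E F(\widehat w)-F^*$ for strongly convex stochastic optimization is $G^2/(\mu T)$ \cite{agarwal,lsb}.

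\begin{theorem}\label{th:train}
(a) For all $d$ and $T$, there is an $(R,B)$-protocol with $R=4\ln(1+\lambda)$ and $B=5d$ such that, on every admissible population,
\[
\E F(\widehat w)-F^*\le\frac{8G^2}{\mu(T+1)}.
\]
(b) For all $M\ge1$ and $j\ge0$ there is $c(M,j)>0$ with the following property. Fix $L\ge3\mu$, $G\ge5\mu r$ and $R$. Suppose that a sequence of $(R,B)$-protocols with $d,T\to\infty$ and $B=o(d^{j+2})$ achieves $\E F(\widehat w)-F^*\le MG^2/(\mu T)$ on every admissible population. Then $R\ge c(M,j)\ln(1+\lambda)$.
\end{theorem}
The proof is in Appendix~\ref{app:train}.

\noindent{\bf Remark:} Part (a) keeps the $O(1/T)$ rate sought in \cite{cui} with a constant average number of bits per parameter in both directions, while idle clients receive nothing. Part (b) shows that no polynomial uplink budget improves the order of this download.

\subsection{Practical Implementation and Scope}
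NCC needs only scalar rounding, entropy coding and at most three gradient evaluations on average. HDC is an information-theoretic construction. It uses channel simulation and Gaussian integrals of the client's gradient, and we do not claim that it is efficient.

Traffic is counted per receiving client and on average, and both codes occasionally send long messages. A free physical broadcast, or several exchanges within a session, is outside our model. The lower bounds use infinite populations whose individual losses need not be convex, although $F$ is strongly convex in Theorem~\ref{th:train}.

\section{Performance Evaluation}\label{sec:num}
Table~\ref{tab:num} evaluates the formulas as $d\to\infty$; it does not report experiments. For $\lambda\le1$, the HDC rows are the exact minimum downloads at a Gaussian model. The NCC row is an upper bound that holds for every model.

\begin{table}[h]
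\centering
\caption{Download in bits per parameter for squared error $(G^2+L^2r^2/\alpha)/T$}\label{tab:num}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$\alpha$ & 1 & 2 & 4 & 10 & 100\\ \hline
HDC, $d\ll B\ll d^2$ & 0.72 & 1.08 & 1.50 & 2.11 & 3.74\\
HDC, $d^2\ll B\ll d^3$ & 0.36 & 0.60 & 0.93 & 1.46 & 3.03\\
HDC, $d^3\ll B\ll d^4$ & 0.24 & 0.42 & 0.69 & 1.16 & 2.67\\
NCC with $\delta=1$, $B\gg d$ & 2.26 & 2.55 & 2.92 & 3.49 & 5.09\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}
We have found the exact relation between download, upload and gradient error for unsynchronized clients at a Gaussian model. The optimal code randomizes the precision of the download, and its cost is a tail of the series for the harmonic numbers. For arbitrary models and a subquadratic uplink, the download is determined within $1.76$ bits per parameter. For training, it is determined within a constant factor. The exact constants in these two cases, and at the boundary budgets $B=\Theta(d^{j+1})$, remain open.

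\appendices
\section{Proofs for the Two Codes}
\subsection{Key Lemmas}
\begin{lemma}[Cost of a precision]\label{lem:id}
For every $q\in[0,1)$, $\sum_{p>j}b_p(q)/p=\ell(q)$. If $q$ is drawn by \eqref{eq:q}, then $\E b_p(q)=\alpha/(\alpha+p)$ for $p>j$, and hence $\E\ell(q)=H_j(\alpha)$.
\end{lemma}
\begin{proof}
Let $p>j$ and let $\nu_1<\dots<\nu_p$ be the order statistics of $p$ independent uniform variables on $(0,1)$. Then
\[
b_p(q)=\Pr[\nu_{j+1}>1-q]=\int_0^qp\binom{p-1}{j}u^{p-1-j}(1-u)^j\,du.
\]
The first claim follows from $\sum_{p>j}\binom{p-1}ju^{p-1-j}=(1-u)^{-j-1}$. Given $\nu_{j+1}$, the $j$ smaller points are independent and uniform on $(0,\nu_{j+1})$. Thus $\beta_2\nu_{j+1}$ has the law of $\nu_1$, and
\[
\E b_p(q)=\Pr[\beta_2\nu_{j+1}>1-\beta_1]=\Pr[\nu_1>1-\beta_1]=\E\beta_1^p=\frac{\alpha}{\alpha+p}.\qedhere
\]
\end{proof}

\begin{lemma}[Uplink rounding]\label{lem:round}
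If $\sum_n\E\|C_n\|^2\le V$, the rounding of Sec.~\ref{sec:alg} adds no bias, adds at most $\eta^2G^2/4$ to the second moment, and uses at most $2d_j(1+\log_2(1+\sqrt V/(\eta G)))$ bits on average.
\end{lemma}
\begin{proof}
Given all other variables, the $d_j$ rounding errors are independent and centered, with variances at most $\eta^2G^2/(4d_j)$. Also $\E h_n(z)^2=1$. This gives the first two claims. Rounding preserves the expected absolute value of each entry, so the average of $\E|k|$ over the transmitted integers is at most $\sqrt V/(\eta G)$. Jensen's inequality bounds the length.
\end{proof}

We also use the following published result, with information measured in bits.
\begin{lemma}[Channel simulation \cite{li}]\label{lem:sim}
For any joint law of $(x,y)$ with mutual information $I<\infty$, there are public randomness independent of $x$ and a prefix-free code with which a sender who knows $x$ makes a receiver output $y$ with exactly this joint law. The expected length is at most $I+\log_2(I+1)+5$, and $y$ is determined by the codeword and the public randomness.
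\end{lemma}

\subsection{Proof of Theorem~\ref{th:hdc}}\label{app:hdc}
Let $e_p=\E\|g_p(x)\|^2$, averaged over $x$ and $F_i$. Assumption~\ref{as:G} gives $\sum_pe_p\le G^2$. Apply Assumption~\ref{as:L} to standard Gaussian vectors $x,x'$ with correlation $\rho$:
\[
2\sum_p(1-\rho^p)e_p=\E\|g(x)-g(x')\|^2\le2(1-\rho)L^2r^2.
\]
Dividing by $2(1-\rho)$ and letting $\rho\uparrow1$ gives $\sum_ppe_p\le L^2r^2$.

In one variable, the Hermite addition formula reads
\[
h_n(\sqrt q\,y+\sqrt{1-q}\,z)=\sum_{k=0}^n\Big[\binom nk(1-q)^kq^{n-k}\Big]^{1/2}h_{n-k}(y)h_k(z).
\]
Take the product over the coordinates. For fixed $q$, the functions $Q_qh_n$, $n\in\mathbb N^d$, are then orthogonal with squared norms $b_{|n|}(q)$. As $Q_q$ is an orthogonal projection, $\ip{Q_qh_n}{h_{n'}}=\ip{Q_qh_n}{Q_qh_{n'}}$. It follows that $\E[Q_qh_n\mid x,q]=b_{|n|}(q)h_n(x)$.

By Lemma~\ref{lem:id}, \eqref{eq:hdc} can be written as $\widetilde g=\sum_pQ_qg_p/m_p$ with $m_p=\E b_p(q)$. This orthogonal series converges in $L^2$, because
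\[
\E\|\widetilde g\|^2=\sum_p\frac{e_p}{m_p}\le\sum_p\Big(1+\frac p\alpha\Big)e_p\le G^2+\frac{L^2r^2}{\alpha}.
\]
Taking conditional expectations termwise gives $\E[\widetilde g\mid x,F_i]=g(x)$. Since $\sum_n\E\|C_n\|^2=\E\|\widetilde g\|^2$, Lemma~\ref{lem:round} applies. Random activation preserves the mean and divides the second moment by $\theta$. Finally, given $q$, the mutual information between $x$ and $y$ is $d\ell(q)/(2\ln2)$ bits. Lemmas~\ref{lem:id} and~\ref{lem:sim} and Jensen's inequality bound the download. \qed

\subsection{Proof of Theorem~\ref{th:ncc}}\label{app:ncc}
For $k\ge0$, the vector $y_k-w$ is uniform on a centered cube of side $2^{-k}\Delta$, so $\E\|y_k-w\|^2=4^{-k}r^2/(2\alpha)$. Put $\delta_{-1}=1$ and $N_k=\mathbf 1\{J\ge k\}/\delta_k$. This is a martingale with $\E N_k^2=1/\delta_k$, independent of $F_i$ and the shift. Summation by parts gives
\[
\widetilde g-\nabla F_i(w)=\sum_{k\ge-1}(N_k-N_{k+1})\big(\nabla F_i(y_k)-\nabla F_i(w)\big),
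\]
where almost surely finitely many terms are nonzero. Given $F_i$ and the shift, the terms are centered and orthogonal. Their second moments add up to at most
\[
\Big(\frac1\delta-1\Big)L^2r^2+\sum_{k\ge0}\frac{2^k}{\delta}\cdot\frac{4^{-k}L^2r^2}{2\alpha}=L^2r^2\Big(\frac1\delta-1+\frac1{\alpha\delta}\Big).
\]
Hence the series converges in $L^2$, and both moment claims follow.

Let $s^2=r^2/d+\Delta^2/6=(1+\alpha)\Delta^2/6$. By Jensen's inequality, minus the logarithm of the Gaussian mass of the level-$0$ cube is at most
\[
\frac d2\ln\frac{2\pi s^2}{\Delta^2}+\frac{\|y_0\|^2+d\Delta^2/12}{2s^2}.
\]
As $\E\|y_0\|^2\le r^2+d\Delta^2/12$, its expectation is at most $\frac d2\ln(\pi e(1+\alpha)/3)$. The Shannon code adds at most one bit. Given $J\ge0$, the further levels cost $d$ bits on average. The length bound follows from $1+\frac12\log_2(\pi e/3)<1.755$.

For the last claim, let $\alpha$ attain $V_0(R)$ and let $\theta=2R/H_0(\alpha)$. Activate each session with probability $\theta$, run NCC with $\delta=1$, divide by $\theta$ and average over the sessions. By Lemma~\ref{lem:round} with $\eta\to0$ slowly, $T$ times the squared error is at most $V_0(R)+o(1)$. Comparison of the series with an integral gives $H_0(\alpha)\ge\ln(1+\alpha)$. Thus the rate is at most $R+1.76\ln2$ for large $d$. The lower bound is part of Theorem~\ref{th:main}. \qed

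\section{Proof of the Exact Tradeoff}
In the lower bounds we take $r=1$. This loses nothing, since replacing $F_i(w)$ by $F_i(rw)/r$ keeps $G$ and turns $L,\mu$ into $Lr,\mu r$. Entropies are now in nats. The letter $C$ denotes constants independent of $d$, $T$ and the protocol.

\subsection{Key Lemmas}
For a tensor $A$ of order $p+1$, let $\|A\|_*$ be the maximum of $\ip{A}{u_0\otimes\dots\otimes u_p}$ over unit vectors $u_0,\dots,u_p$. Define
\[
f_A(w)=\frac{\ip Aw}{\sqrt d}\quad(p=0),\qquad
f_A(w)=\frac{\|w\|^{1-p}\ip{A}{w^{\otimes(p+1)}}}{\sqrt{(p+1)d}}\quad(p\ge1),
\]
with $f_A(0)=0$. For a vector $e$ and a tensor $\phi$ of order $p$, let $I_e\phi$ be the sum of the $p+1$ tensors obtained by inserting $e$ as a new factor in each possible position.

\begin{lemma}[Hard losses]\label{lem:hard}
Let $W$ be a tensor of order $p+1$ with independent $\mathcal N(0,1)$ entries. Then $\E\|W\|_*\le(p+1)\sqrt d$. For $p=0$, $\nabla f_A$ is constant with norm $\|A\|_*/\sqrt d$, and $\E\|\nabla f_W\|^2=1$. For $p\ge1$, $\nabla f_A$ vanishes at $0$ and is $C\|A\|_*/\sqrt d$-Lipschitz, and
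\[
\E\|\nabla f_W(w)\|^2\le(1+C/d)\|w\|^2,\qquad
\E\|\nabla f_W(w)-\nabla f_W(v)\|^2\le(p+C/d)\|w-v\|^2.
\]
Here $C$ depends only on $p$.
\end{lemma}
\begin{proof}
For $c_i\in[-1,1]$, induction gives $1-\prod_ic_i\le\sum_i(1-c_i)$. Thus $\|\otimes_iu_i-\otimes_iu_i'\|^2\le\sum_i\|u_i-u_i'\|^2$ for unit vectors. The Sudakov--Fernique comparison with $\sum_i\ip{\xi_i}{u_i}$, for independent standard Gaussian $\xi_i$, bounds $\E\|W\|_*$. The claims for $p=0$ are immediate.

Let $p\ge1$ and $\Phi(w)=\|w\|^{1-p}w^{\otimes(p+1)}$, which is homogeneous of degree two. At $w\ne0$, its second derivative along a unit vector is a combination of unit rank-one tensors whose coefficients have absolute sum at most $C$. This gives the claims on $\nabla f_A$.

Choose an orthonormal basis with $w,v\in\mathrm{span}(e_1,e_2)$. Then
\[
\E\|\nabla f_W(w)-\nabla f_W(v)\|^2=\frac{1}{(p+1)d}\sum_{k=1}^d\|\partial_k\Phi(w)-\partial_k\Phi(v)\|^2.
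\]
The terms $k=1,2$ are the same as in dimension two, so they are at most $C\|w-v\|^2$. For $k\ge3$, we have $\partial_k\Phi=I_{e_k}\phi$ on this plane, with $\phi(w)=\|w\|^{1-p}w^{\otimes p}$. The insertions are orthogonal, so the $k$th term is $(p+1)\|\phi(w)-\phi(v)\|^2$. If $c$ is the cosine between $w$ and $v$, then
\[
\|\phi(w)-\phi(v)\|^2=(\|w\|-\|v\|)^2+2\|w\|\|v\|(1-c^p)\le p\|w-v\|^2.
\]
For $v=0$, the left side equals $\|w\|^2$. Both bounds follow.
\end{proof}

The next lemma lets us assign a precision $q$ to an arbitrary message.

\begin{lemma}[Optimal clusters are thin]\label{lem:cluster}
Let $x$ be a random unit vector and $D\ge1$. There are a finite-valued label $c=c(x)$ with entropy at most $D$ and unit vectors $u_c$ such that $z=x-\ip{x}{u_c}u_c$ satisfies
\[
\E[\ip zv^{2n}\mid c]\le C_nD^{-n}\qquad\text{for all }\|v\|\le1\text{ and integers }n\ge1,
\]
where $C_n$ depends only on $n$.
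\end{lemma}
\begin{proof}
Round $x$ to a point $\bar x$ of a fixed finite $D^{-1/2}$-net of the sphere. Among the partitions of the net, choose one whose label $c$ minimizes
\[
\mathrm{Entropy}(c)+D\,\E\|\bar x-\E[\bar x\mid c]\|^2.
\]
The partition with one cluster has value at most $D$, which bounds the entropy.

Fix a cluster of mass $\kappa>0$ and centroid $m$. For $a>0$, let $\epsilon$ be the conditional probability of $\ip{\bar x-m}{v}>a$ in this cluster, and suppose $\epsilon>0$. Splitting off this event raises the entropy by at most $\kappa\epsilon\ln(e/\epsilon)$. Its centroid is at distance at least $a$ from $m$, so the squared error falls by at least $\kappa\epsilon a^2$. Optimality gives $\epsilon\le e^{1-Da^2}$. The same holds for $-v$. Integrating the tails and using $\|x-\bar x\|\le D^{-1/2}$, we get $\E[\ip{x-m}{v}^{2n}\mid c]\le C_nD^{-n}$.

Take $u_c$ with $m\in\mathrm{span}(u_c)$. Then $\ip zv=\ip{x-m}{v-\ip{v}{u_c}u_c}$, and the claim follows.
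\end{proof}

\subsection{A Bound for Every Protocol}
Fix integers $P,j\ge0$ and numbers $a_0,\dots,a_P,\sigma,R\ge0$. Let $d,T\to\infty$ with $B=o(d^{j+2})$, and put $\tau=T^{-1/3}$.

Let $\Theta=(\Theta_0,\dots,\Theta_P)$ consist of independent tensors of orders $1,\dots,P+1$. The density of $\Theta_p/\tau$ with respect to the standard Gaussian measure is proportional to $\chi_p^2$, where
\[
\chi_p(A)=\min\Big\{1,\Big(2-\frac{\|A\|_*}{2(p+1)\sqrt d}\Big)_+\Big\}.
\]
By Lemma~\ref{lem:hard} and Markov's inequality, the normalizing constant is at least $1/2$. On the support, $\|\Theta_p\|_*\le4(p+1)\tau\sqrt d$. Therefore
\begin{equation}\label{eq:small}
\|\nabla f_{\Theta_p}(0)\|\le C\tau\qquad\text{and}\qquad\nabla f_{\Theta_p}\text{ is }C\tau\text{-Lipschitz}.
\end{equation}
Let $\Pi$ be the Lebesgue density of $\Theta$. It is Lipschitz with compact support. Since $\chi_p$ is $\frac12$-Lipschitz, every unit tensor $X$ satisfies
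\begin{equation}\label{eq:prior}
\E\ip{\nabla_{\Theta_p}\ln\Pi}{X}^2\le\frac2{\tau^2}\,\E\big(2\ip{\nabla\chi_p(W)}{X}-\chi_p(W)\ip WX\big)^2\le\frac8{\tau^2}.
\end{equation}

Consider the following experiment. The PS holds a rotation-invariant random vector $w\neq0$, independent of $\Theta$, with $\E\|w\|^2\le1$ and $\E\|w\|\to\rho$. Put $x=w/\|w\|$. Client $t$ holds
\[
\Theta+W_t\qquad\text{and}\qquad Z_t=\sqrt{\sigma d}\,x+\xi_t,
\]
where all entries of all $W_t$ and $\xi_t$ are fresh independent $\mathcal N(0,1)$ variables. The side information $Z_t$ is needed only for training. The parties run a protocol that satisfies \eqref{eq:budget} on average over the experiment. The PS outputs an estimate $\widehat\psi$ of $\psi=\sum_pa_p\nabla f_{\Theta_p}(w)$.

\begin{lemma}[Every protocol has a precision]\label{lem:key}
For each $(d,T)$ there is a random variable $q\in[0,1)$ such that, with $m_p=\E b_p(q)$,
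\begin{align}
\E(\ell(q)-\sigma)_+&\le2R+o(1),\label{eq:rate}\\
T\,\E\|\widehat\psi-\psi\|^2&\ge(\rho^2-o(1))\sum_{p=0}^P\frac{a_p^2}{m_p+o(1)}.\label{eq:err}
\end{align}
\end{lemma}
\begin{proof}
\emph{Step 1: the precision.} Choose $D\ge1$ with $D=o(d)$ and $B=o(dD^{j+1})$. Let $\cG_t=(\Theta,S,Z_t,Y_t)$, and fix a regular conditional law of $x$ given $\cG_t$. Apply Lemma~\ref{lem:cluster} to this law for each value of $\cG_t$. The choice is measurable, because the net has finitely many partitions. We obtain a label $c_t$ determined by $(\cG_t,x)$ and a unit vector $u_t$ determined by $(\cG_t,c_t)$. Set
\[
q_t=\ip{x}{u_t}^2,\qquad z_t=x-\ip{x}{u_t}u_t.
\]
Let $q$ be $q_t$ for an independent uniform index $t$.

\emph{Step 2: the downlink.} Let $\iota_t=-\ln\Pr[c_t\mid\cG_t]$, so that $\E\iota_t\le D$. Let $\Lambda_t$ be the density of $\mathcal N(\sqrt{\sigma d}\,x,I)$ with respect to $\mathcal N(0,I)$, evaluated at $Z_t$. Then $\ln\Lambda_t=\sigma d/2+\sqrt{\sigma d}\ip{x}{\xi_t}$. We claim that
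\begin{equation}\label{eq:kraft}
\E\big[2^{-|Y_t|}e^{-\iota_t}\Lambda_t^{-1}(1-q_t)^{-(d-2)/2}\big]\le d.
\end{equation}
Bound the integrand by its sum over all possible codewords and labels. For a fixed codeword and label, $e^{-\iota_t}$ and $u_t$ depend only on $(\Theta,S,Z_t)$. The factor $\Lambda_t^{-1}$ changes the measure to one under which $x$ is uniform on the sphere and independent of $(\Theta,S,Z_t)$. For any fixed unit vector $u$, the variable $\ip xu^2$ is $\mathrm{Beta}(\frac12,\frac{d-1}2)$, so
\[
\E(1-\ip xu^2)^{-(d-2)/2}=\frac{\sqrt\pi\,\Gamma(d/2)}{\Gamma((d-1)/2)}\le d.
\]
The weights $e^{-\iota_t}$ sum to one over the labels. The weights $2^{-|Y_t|}$ sum to at most one by Kraft's inequality. This proves \eqref{eq:kraft}, and in particular $q_t<1$ almost surely.

Thus $\zeta=\frac{d-2}2\ell(q_t)-|Y_t|\ln2-\iota_t-\ln\Lambda_t-\ln d$ satisfies $\E\zeta_+\le\E e^\zeta\le1$. Rearranging,
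\[
\E\Big(\frac{d-2}2\ell(q_t)-\frac{\sigma d}2\Big)_+\le\E|Y_t|\ln2+D+\sqrt{\sigma d}+\ln d+1.
\]
Average over $t$ and divide by $(d-2)/2$ to obtain \eqref{eq:rate}.

\emph{Step 3: the scores.} The tensors $W_t$ are independent of $w$, $\Theta$, $S$, all side information and $W_1,\dots,W_{t-1}$. These variables determine $Y_t$. Hence
\[
\overline W_t:=\E[W_t\mid\cG_t,U_t]=\E[W_t\mid\cG_t,U_t,x]
\]
has conditional mean zero given them. The mean of any distribution has squared norm at most twice its relative entropy from the standard Gaussian. Consequently
\begin{equation}\label{eq:up}
\E\|\overline W_t\|^2\le2I(W_t;U_t\mid\cG_t)\le2\ln2\cdot\E|U_t|.
\end{equation}

Fix $w$, $S$ and all side information. The probability of a sequence of replies is a product of terms $\Pr[\Theta+W_t\in\Omega_t]$, where the sets $\Omega_t$ do not depend on $\Theta$. It is smooth in $\Theta$, and the gradient of its logarithm is $\sum_t\overline W_t$.

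Let $e_1,\dots,e_{d-1}$ be an orthonormal basis of $x^\perp$, chosen measurably. The tensors $X_{p,k}=I_{e_k}x^{\otimes p}/\sqrt{p+1}$ have unit norm, and
\[
\ip{\psi}{e_k}=d^{-1/2}\sum_pa_p\rho_p\ip{\Theta_p}{X_{p,k}},
\]
where $\rho_0=1$ and $\rho_p=\|w\|$ for $p\ge1$. For deterministic weights $\omega_p\ge0$, put
\[
X_k=(\omega_pX_{p,k})_{p\le P},\qquad s_k=\Big\langle\nabla\ln\Pi+\sum_t\overline W_t,\ X_k\Big\rangle.
\]
We may assume that $\|\widehat\psi\|\le C(1+\|w\|)$, since projection onto a ball containing $\psi$ only reduces the error. Integration by parts in $\Theta$ gives
\[
\E[\ip{\widehat\psi-\psi}{e_k}s_k]=d^{-1/2}\sum_pa_p\omega_p\E\rho_p.
\]
Summation over the replies is justified because $\E\|\sum_t\overline W_t\|<\infty$. Summing over $k$ and using the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:vt}
\E\|\widehat\psi-\psi\|^2\,\sum_k\E s_k^2\ge\frac{(d-1)^2}{d}(\E\|w\|)^2\Big(\sum_pa_p\omega_p\Big)^2.
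\end{equation}
The prior scores of different degrees are independent and centered, and the $\overline W_t$ are martingale differences. By \eqref{eq:prior},
\begin{equation}\label{eq:sum}
\sum_k\E s_k^2\le\frac{8d\|\omega\|^2}{\tau^2}+\sum_t\sum_k\E\ip{\overline W_t}{X_k}^2.
\end{equation}

\emph{Step 4: the information in one reply.} For $A=(A_p)_{p\le P}$, define a linear map $\mathcal M_A$ from tuples $\phi=(\phi_p)_{p\le P}$ of tensors of orders $0,\dots,P$ to $\R^d$ by
\[
\ip{\mathcal M_A\phi}{e}=\sum_p\frac{\ip{A_p}{I_e\phi_p}}{\sqrt{p+1}}.
\]
For fixed $\phi$ and standard Gaussian $W$, we have
\begin{equation}\label{eq:M}
\|\mathcal M_A\|_F^2\le(P+1)\|A\|^2,\qquad\E\|\mathcal M_W\phi\|^2\le(d+P)\|\phi\|^2.
\end{equation}
The first bound holds because block $p$ of $\mathcal M_A$ is a sum of $p+1$ rearrangements of $A_p/\sqrt{p+1}$. For the second, expand $\sum_e\|I_e\phi_p\|^2$ over the standard basis. Each of the $p+1$ diagonal terms equals $d\|\phi_p\|^2$. Each of the $p(p+1)$ cross terms is the inner product of $\phi_p$ with a rearrangement of itself, and so is at most $\|\phi_p\|^2$.

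Now take $\phi=(\omega_px^{\otimes p})_p$, so that $\sum_k\ip{\overline W_t}{X_k}^2\le\|\mathcal M_{\overline W_t}\phi\|^2$. Substitute $x=\ip{x}{u_t}u_t+z_t$ and expand $x^{\otimes p}$ into $2^p$ orthogonal products. Let $\phi'$ be the part of $\phi$ made of products with at most $j$ factors $z_t$. Since $\|z_t\|^2=1-q_t$, we have $\|\phi'\|^2=\sum_p\omega_p^2b_p(q_t)$. Moreover, $\phi'$ is determined by $(\cG_t,x)$, which is independent of $W_t$. Jensen's inequality and \eqref{eq:M} give
\begin{equation}\label{eq:lead}
\E\|\mathcal M_{\overline W_t}\phi'\|^2\le(d+P)\sum_p\omega_p^2\,\E b_p(q_t).
\end{equation}

Let $X$ be one of the remaining products, viewed as a tuple with one nonzero block, and let $\Sigma=\E[XX^\top\mid\cG_t,c_t]$. For a conditionally independent copy $(X',z_t')$, Lemma~\ref{lem:cluster} gives
\[
\|\Sigma\|_F^2=\E[\ip{X}{X'}^2\mid\cG_t,c_t]\le\E[\ip{z_t}{z_t'}^{2j+2}\mid\cG_t,c_t]\le CD^{-j-1}.
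\]
Let $\Xi=\E[\mathcal M_{\overline W_t}^\top\mathcal M_{\overline W_t}\mid\cG_t]$. By Jensen's inequality and \eqref{eq:M}, its eigenvalues lie in $[0,d+P]$. By \eqref{eq:up} and \eqref{eq:M}, its expected trace is at most $C\E|U_t|$. Hence $\E\|\Xi\|_F^2\le Cd\,\E|U_t|$. Given $\cG_t$, the variables $\overline W_t$ and $x$ are independent, so
\[
\E\|\mathcal M_{\overline W_t}X\|^2=\E\,\mathrm{tr}(\Xi\Sigma)\le C\sqrt{d\,D^{-j-1}\,\E|U_t|}.
\]
By concavity, the average of this bound over $t$ is at most $C\sqrt{dBD^{-j-1}}=o(d)$.

\emph{Step 5: conclusion.} There are fewer than $2^{P+1}$ remaining products, and $\tau^{-2}=o(T)$. The triangle inequality in $L^2$, together with \eqref{eq:sum} and \eqref{eq:lead}, yields
\[
\sum_k\E s_k^2\le Td\sum_p\omega_p^2(m_p+\epsilon),
\]
where $\epsilon>0$ tends to zero and does not depend on $\omega$. The $m_p$ do not depend on $\omega$ either. Taking $\omega_p=a_p/(m_p+\epsilon)$ in \eqref{eq:vt} proves \eqref{eq:err}.
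\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}
The function $H_j$ increases continuously from $0$ to $\infty$, and $\Psi(\alpha)\to\infty$ as $\alpha\to\infty$. Thus the minimum in \eqref{eq:main} is attained at some $\alpha>0$. Put $\theta=2R/H_j(\alpha)\le1$.

\emph{Upper bound.} Run HDC independently in each session with activation probability $\theta'<\theta$, and average the estimates. For fixed $\eta$ and large $d$, Theorem~\ref{th:hdc} shows that this is an $(R,B)$-protocol. Given $w$, the estimates are independent and unbiased, so $\cE(R)\le\E\|\widehat g\|^2$. Letting $\eta\downarrow0$ and $\theta'\uparrow\theta$ gives $\limsup\cE(R)\le V_j(R)$.

\emph{Lower bound.} Let $r=1$ and $\kappa=\sum_{p>j}(p+\alpha)^{-2}$. Define
\[
c_p=\frac{L^2}{\kappa\,p(p+\alpha)^2}\quad(p>j),\qquad c_p=0\quad(1\le p\le j),\qquad c_0=G^2-\sum_{p>j}c_p.
\]
Then $\sum_pc_p=G^2$ and $\sum_ppc_p=L^2$. By \eqref{eq:psi}, $\Psi'(\alpha)=\kappa c_0$. Since $\alpha$ minimizes $\Psi$ on the half-line $\{H_j\ge2R\}$, we have $c_0\ge0$, with equality unless $\theta=1$. In either case $c_0=c_0/\theta$.

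Fix $P>j$ and $\eta\in(0,1)$, and set $a_p^2=(1-\eta)c_p$. For each $\Theta$, consider the population
\[
F_t=\sum_{p=0}^Pa_pf_{\Theta_p+W_{t,p}},
\]
whose global gradient is $\psi$. The contributions of the $W_{t,p}$ are independent and centered. By Lemma~\ref{lem:hard} and \eqref{eq:small}, for large $d$ and $T$ this population satisfies Assumptions~\ref{as:L}--\ref{as:ball} for every $\Theta$ in the support. The traffic and error guarantees of any protocol therefore hold on average over $\Theta$.

Apply Lemma~\ref{lem:key} with $\sigma=0$, taking $w$ Gaussian for $\cE$ and uniform on the unit sphere for $\cE_{\max}$. In both cases $\rho=1$. We have $m_0=1$, and Lemma~\ref{lem:id} and \eqref{eq:rate} give $\sum_{p=j+1}^Pm_p/p\le2R+o(1)$. By \eqref{eq:err} and the Cauchy--Schwarz inequality,
\[
\liminf T\,\E\|\widehat\psi-\psi\|^2\ge(1-\eta)\bigg[c_0+\frac1{2R}\Big(\sum_{p=j+1}^P\sqrt{c_p/p}\Big)^2\bigg].
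\]
Let $P\to\infty$ and $\eta\downarrow0$. Direct substitution shows that
\[
\Big(\sum_{p>j}\sqrt{c_p/p}\Big)^2=\frac{L^2H_j(\alpha)^2}{\kappa\alpha^2}
=H_j(\alpha)\sum_{p>j}c_p\Big(1+\frac p\alpha\Big)=H_j(\alpha)\Big(G^2-c_0+\frac{L^2}\alpha\Big).
\]
The lower bound becomes $c_0+(G^2-c_0+L^2/\alpha)/\theta=V_j(R)$. \qed

\section{Proof of Theorem~\ref{th:train}}\label{app:train}
\subsection{Convergence of the Algorithm}
Use NCC with $\delta=\min\{1,\lambda\}$, $\alpha=\max\{1,\lambda\}$ and $\eta=1$. By Theorem~\ref{th:ncc}, $\E\|\widetilde g\|^2\le3G^2$. The expected download is at most
\[
\delta d\big(\tfrac12\log_2(1+\alpha)+2.76\big)\le4d\log_2(1+\lambda)
\]
bits, where we used $\min\{1,\lambda\}\le\log_2(1+\lambda)$. By Lemma~\ref{lem:round}, the upload is at most $5d$ bits on average, and the PS obtains an unbiased gradient with second moment at most $4G^2$ at any point of the ball.

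For a $\mu$-strongly convex function and conditionally unbiased gradients with second moment at most $V$, projected SGD with step sizes $2/(\mu(t+1))$ and averaging weights proportional to $t$ has expected error at most $2V/(\mu(T+1))$ \cite{lsb}. Running one session per step proves (a).

\subsection{Lower Bound}
Let $r=1$ and $\bar\lambda=\min\{1,\lambda\}$. Choose an integer $p_0\ge2(j+1)$, depending only on $M$ and $j$, such that
\begin{equation}\label{eq:p0}
p^{j+1}3^{j+1-p}\le\frac1{512M}\qquad\text{for all }p\ge p_0.
\end{equation}
Set $p=p_0\lceil\lambda\rceil$ and $a^2=L^2/(4p)$, so that $G^2\bar\lambda/(8p_0)\le a^2\le G^2/4$. For a unit vector $x$ and a tensor $\Theta_p$ in the support of the prior, consider the population
\[
F_t(v)=\mu\|v\|^2-\Big\langle\mu x+\frac{G}{2\sqrt d}\,\xi_t,\ v\Big\rangle+af_{\Theta_p+W_{t,p}}(v).
\]
By Lemma~\ref{lem:hard} and \eqref{eq:small}, its gradients have second moment at most $9\mu^2+G^2/4+a^2+o(1)$ on the unit ball. Its squared smoothness constant is at most $4\mu^2+L^2/4+o(1)$, and $F$ is $(2\mu-o(1))$-strongly convex. Since $G\ge5\mu$ and $L\ge3\mu$, the population is admissible for large $d$ and $T$.

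Draw $x$ uniformly and $\Theta$ from the prior. The loss $F_t$ is determined by $\Theta+W_t$ and $Z_t$, with $\sigma=4\mu^2/G^2$. Give the PS the vector $w=x/2$, run the training protocol, and estimate $\psi=a\nabla f_{\Theta_p}(x/2)$ by $\widehat\psi=\mu x-2\mu\widehat w$.

The unconstrained minimizer $w^*$ of $F$ satisfies $\|w^*-x/2\|\le\|\nabla F(x/2)\|/\mu\le C\tau$, so it lies in the ball. It also satisfies $\mu x-2\mu w^*=a\nabla f_{\Theta_p}(w^*)$. By \eqref{eq:small},
\[
\|\widehat\psi-\psi\|\le2\mu\|\widehat w-w^*\|+C\tau^2.
\]
Strong convexity gives $\E\|\widehat w-w^*\|^2\le2MG^2/(\mu^2T)$. As $T\tau^4\to0$, we get $T\,\E\|\widehat\psi-\psi\|^2\le8MG^2+o(1)$. Lemma~\ref{lem:key}, with $\rho=1/2$ and only the coefficient $a_p=a$ nonzero, implies
\begin{equation}\label{eq:mp}
m_p\ge\frac{a^2}{32MG^2}-o(1)\ge\frac{\bar\lambda}{256Mp_0}-o(1).
\end{equation}

It remains to bound $m_p$ from above. The conditions on $\mu$ give $2\sigma\le\min\{1/3,\lambda\}$. If $\ell(q)\le2\sigma$, then $q\le2\sigma$, and a union bound and \eqref{eq:p0} give
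\[
b_p(q)\le p^jq^{p-j}\le\bar\lambda\,p^j3^{j+1-p}\le\frac{\bar\lambda}{512Mp_0}.
\]
If $\ell(q)>2\sigma$, we use Lemma~\ref{lem:id} and the fact that $b_i(q)$ is non-increasing in $i$:
\[
2(\ell(q)-\sigma)\ge\ell(q)\ge b_p(q)\sum_{i=j+1}^p\frac1i\ge b_p(q)\ln\frac{p+1}{j+1}\ge b_p(q)\ln(1+\lceil\lambda\rceil).
\]
Taking expectations and using \eqref{eq:rate},
\[
m_p\le\frac{\bar\lambda}{512Mp_0}+\frac{4R}{\ln(1+\lceil\lambda\rceil)}+o(1).
\]
Comparison with \eqref{eq:mp} yields
\[
R\ge\frac{\bar\lambda\ln(1+\lceil\lambda\rceil)}{2048Mp_0}\ge\frac{\ln2}{2048Mp_0}\,\ln(1+\lambda),
\]
which proves (b). \qed

\end{document}
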